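# A Sharp Threshold for Generic Topology Identification from Randomly Corrupted Correlation Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint diagonalization (JD) infers a directed network from a few correlation matrices, on the premise that the inputs to different nodes are uncorrelated. Robust JD lets some input pairs violate this premise, but comes with no bound on how many may do so. The present work finds the limit when the violations have random positions and generic values. Exact correlation matrices of an $N$-node network with generic weights are given over a fixed number $M\ge2$ of windows. In each window, a pair of inputs is correlated with fixed probability $p\in(0,1)$, independently of other pairs. Neither these pairs nor the edges are known. If all in-degrees are at most $\delta N$ and $M(1-p)>2\delta$, then with probability tending to one as $N\to\infty$, the network is the sparsest explanation of the data, uniquely so up to reordering its structural equations. If the average in-degree is at least $(\delta-o(1))N$ and $M(1-p)<2\delta$, a continuum of equally sparse explanations exists. For unrestricted networks and $M\ge3$, the breakdown point is $p=1-2/M$. For in-degrees $o(N)$, two windows tolerate any $p<1$, whereas one window need not suffice. The guarantees concern the $\ell_0$ form of robust JD, and no efficient solver is claimed.**

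***Index Terms*—Structural equation models, joint diagonalization, outliers, identifiability, directed network topology inference.**

## I. Introduction

Directed dependencies in brain, financial, and gene networks are commonly described by structural equation models (SEMs), in which each node responds to its parents and to an input of its own. When the inputs are hidden, changes in their variances across time windows can stand in for them [2], as in the separation of nonstationary sources [3]. Shen, Fu, Giannakis, and Sidiropoulos [1] formulated the resulting task as joint diagonalization (JD) of the per-window correlation matrices.

One obstacle in practice is that shared disturbances correlate the inputs. For this reason, [1] also introduced a robust criterion, R-JDSEM, which looks for a sparse network that leaves sparse off-diagonal residuals. The identifiability analysis in [1] rests on Kruskal's theorem [4] and applies only when these residuals vanish. This raises the question of *how many input correlations can be corrupted, at unknown positions, before the network ceases to be the sparsest explanation of the data*.

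Correlated inputs have been studied under other premises. Three environments can suffice when the confounding is the same in all of them [5]. When it changes only through rescaling of the sources, $\binom{N+3}{4}$ sufficiently diverse domains identify an $N$-source mixture [6]. Sources with an unknown Markov network can be recovered, up to certain indeterminacies, from a number of distributions that exceeds the number of its edges, even under nonlinear mixing [7]. The congruences that preserve an entire zero pattern were determined in [8]. For a single correlation matrix, the half-trek criterion [9] gives identifiability when the edges and the correlated pairs are known, while sparsity-penalized likelihood is consistent up to an equivalence of models under additional assumptions [10]. None of these results covers a constant number of windows with a constant fraction of unknown, freely varying correlations.

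The present paper treats this regime, for corruptions with random positions and generic values. Every uncorrupted correlation supplies one equation, and every edge contributes one unknown. For large networks with nearly equal in-degrees and at least two windows, this count turns out to decide *global* identifiability to leading order, although both supports are unknown. For example, three windows identify an arbitrary network, up to reordering, when a random 33% of the input pairs are correlated. They fail at 34%.

Section II gives the model, and Section III the criterion and its inherent ambiguity. Section IV establishes the threshold, and Section V concludes. Three lemmas are proved in the Appendix.

*Notation.* Matrices and vectors are set in bold. The number of nonzero entries is $\|\cdot\|_0$, the operator $\mathrm{off}(\cdot)$ zeroes the diagonal, and $\mathbf X[\mathcal I,\mathcal K]$ is a submatrix. For symmetric $\mathbf S$, let $\mathbf X\star\mathbf S:=\mathbf X\mathbf S+\mathbf S\mathbf X^\top$. A node set $\mathcal Z$ *covers* $\mathbf W$ if $[\mathbf W]_{ij}=0$ for all $i,j\notin\mathcal Z$, and $\mathbf P_{\mathcal Z}$ deletes the coordinates in $\mathcal Z$. A *monomial* matrix has exactly one nonzero entry per row and column. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the graphs considered.

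## II. Preliminaries and Problem Statement

### A. Background

Let $\mathcal G$ be a directed graph on $N$ nodes with edge set $\mathcal E$. It may have cycles, but no self-loops. Let $\mathbb R^{\mathcal E}$ be the space of matrices whose $(i,j)$th entry vanishes unless $j$ is a parent of $i$. The nodal measurements obey
$$\mathbf y_t=\mathbf A\mathbf y_t+\mathbf B\mathbf x_t+\mathbf e_t,\qquad \mathbf A\in\mathbb R^{\mathcal E} \tag{1}$$
where $\mathbf B$ is diagonal, $\mathbf x_t$ collects the exogenous inputs, and $\mathbf e_t$ the disturbances. The following are assumed.

**(as0)** In window $m=1,\ldots,M$, the term $\mathbf B\mathbf x_t+\mathbf e_t$ has a fixed positive definite correlation matrix $\mathbf S_m$.

**(as1)** Matrix $\mathbf H:=\mathbf I-\mathbf A$ is nonsingular.

The correlation matrix of $\mathbf y_t$ in window $m$ is then
$$\mathbf R_m=\mathbf H^{-1}\mathbf S_m\mathbf H^{-\top}. \tag{2}$$
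Exact JD is the case in which every $\mathbf S_m$ is diagonal.

### B. Problem Setup

Let $\Gamma_m$ be the set of node pairs that are *corrupted* in window $m$, and call the other pairs *clean* in that window. Thus $\mathbf S_m$ belongs to the space $\mathbb S_m$ of symmetric matrices that vanish on the clean pairs.

**(as2)** Each pair belongs to each $\Gamma_m$ with a fixed probability $p\in(0,1)$. Different pairs are independent, while the dependence across windows is arbitrary.

Set $q:=1-p$. Two cases illustrate (as2).

**Example 1.** Two stocks may share a news shock during one quarter only. The sets $\Gamma_m$ are then drawn afresh in each window.

**Example 2.** Two brain regions may share an unmeasured drive of varying strength. Then $\Gamma_1=\cdots=\Gamma_M$, so a fraction $p$ of the pairs is never clean.

**Problem statement:** Given $\{\mathbf R_m\}_{m=1}^M$, but neither $\mathcal G$ nor $\{\Gamma_m\}$, determine the values of $p$ for which $\mathbf A$ can be recovered.

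## III. Topology Identification via the Sparsest Fit

Any nonsingular $\hat{\mathbf H}$ with unit diagonal explains the data, with input correlations $\hat{\mathbf H}\mathbf R_m\hat{\mathbf H}^\top$. Charging one unit per edge and one per corrupted correlation gives
$$\min_{\hat{\mathbf H}}\ \kappa(\hat{\mathbf H}):=\|\hat{\mathbf H}-\mathbf I\|_0+\frac12\sum_{m=1}^M\big\|\mathrm{off}(\hat{\mathbf H}\mathbf R_m\hat{\mathbf H}^\top)\big\|_0\quad\text{s.t. }\ \hat h_{ii}=1\ \forall i,\ \ \det\hat{\mathbf H}\ne0. \tag{3}$$
Up to constants, this is the R-JDSEM criterion [1, eq. (27)] with $\ell_0$ in place of $\ell_1$, with $\lambda=2$, without anchors, and with (as1) enforced.

Call a feasible $\hat{\mathbf H}$ a *reordering* of $\mathbf H$ if $\hat{\mathbf H}\mathbf H^{-1}$ is monomial. Reorderings have the same cost as $\mathbf H$, and they arise even without corruption. They can be excluded by a bound on the feedback, or by *anchor nodes* [1], whose rows of $\mathbf A$ are known. The next statement is essentially known [5], [11], [12].

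**Proposition 1:** *Let all edge weights be nonzero.*

*(i) Matrix $\mathbf H$ is the only reordering with the correct anchor rows if and only if every directed cycle contains an anchor.*

*(ii) If the product of the weights along every directed cycle has magnitude below one, then $\mathbf H$ is the unique reordering with the smallest $|\det\hat{\mathbf H}|$.*

*Proof:* Row $i$ of a reordering is row $\sigma(i)$ of $\mathbf H$ divided by $h_{\sigma(i)i}$, for some permutation $\sigma$. This is possible exactly when the nontrivial cycles of $\sigma$ are directed cycles of $\mathcal G$. The rows of $\mathbf H$ are independent, so row $i$ is unchanged exactly when $\sigma(i)=i$. This gives (i). Part (ii) follows from $|\det\hat{\mathbf H}|=|\det\mathbf H|/\prod_i|h_{\sigma(i)i}|$. ■

**Remark 1:** The ambiguity acts on the rows of $\mathbf H$, whereas [1, eq. (31)] places it on the columns. Hence two known nonzero entries per column, as required in [1, Thm. 1], do not suffice by themselves. Three anchors that each receive links from all other nodes meet that requirement, yet a two-cycle between two further nodes can still be reordered.

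## IV. Identifiability Analysis

### A. Main results

For given $\mathcal G$ and $\{\Gamma_m\}$, let $\Theta$ be the open set of parameters $\theta=(\mathbf A,\mathbf S_1,\ldots,\mathbf S_M)\in\mathbb R^{\mathcal E}\times\prod_m\mathbb S_m$ that satisfy (as0) and (as1).

**Definition 1.** A property holds for *generic* $\theta$ if it holds outside a closed semialgebraic set of measure zero. It then holds almost surely when $\theta$ is drawn from any density on $\Theta$.

**Theorem 1:** *Fix $M\ge2$, $p\in(0,1)$, and $\delta\in(0,1]$ such that*
$$M(1-p)>2\delta. \tag{4}$$
*Let $\mathcal G$ be any directed graph with in-degrees at most $\delta N$. Under (as0)–(as2), w.h.p. the sets $\{\Gamma_m\}$ are such that, for generic $\theta$, the minimizers of (3) are exactly the reorderings of $\mathbf H$.*

Together with either condition of Proposition 1, this determines $\mathbf A$ and the positions and values of all corruptions. The constant in (4) cannot be improved.

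**Theorem 2:** *Fix $M$, $p$, and $\delta$ with $M(1-p)<2\delta$, and let $|\mathcal E|\ge(\delta-o(1))N^2$. Under (as0)–(as2), w.h.p. a generic $\theta$ lies on a curve of parameters with the same supports, the same $\{\mathbf R_m\}$, and distinct $\mathbf A$. This remains true when $o(N)$ anchor rows are held fixed.*

*Proof:* W.h.p., $\dim\Theta=MN+|\mathcal E|+\sum_m|\Gamma_m|\ge(\delta+Mp/2-o(1))N^2$. The map from $\theta$ to $\{\mathbf R_m\}$ and the anchor rows takes values in a space of the smaller dimension $(M/2+o(1))N^2$. It has constant rank near a generic $\theta$, so its fiber there contains a curve. Since $\mathbf A$ and $\mathbf R_m$ determine $\mathbf S_m$, distinct points of the curve have distinct $\mathbf A$. ■

The threshold is thus sharp whenever the largest and the average in-degree are both $(\delta+o(1))N$. If edge sparsity is not exploited, it is sharp for every network, and the weights need not be generic.

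**Corollary 1 (Breakdown point):** *Fix $M\ge3$, assume (as0)–(as2), and delete the term $\|\hat{\mathbf H}-\mathbf I\|_0$ from (3). W.h.p., the following hold for generic $\{\mathbf S_m\}$ and every $\mathbf A$.*

*(i) If $p<1-2/M$, the minimizers are exactly the reorderings of $\mathbf H$.*

*(ii) If $p>1-2/M$, a continuum of feasible matrices has the same cost as $\mathbf H$.*

*Proof:* Take $\mathcal G$ complete and $\delta=1$. By Fubini's theorem, for generic $\{\mathbf S_m\}$ the conclusion of the relevant theorem holds at some $\mathbf H_0$ without zero entries. The modified cost of $\hat{\mathbf H}$ depends only on $\mathbf T:=\hat{\mathbf H}\mathbf H^{-1}$, through the matrices $\mathbf T\mathbf S_m\mathbf T^\top$.

For (i), suppose that $\hat{\mathbf H}$ costs no more than $\mathbf H$. Permute and scale the rows of the nonsingular matrix $\mathbf T\mathbf H_0$ to obtain a unit diagonal. For the data generated by $\mathbf H_0$, the result has $\kappa\le\kappa(\mathbf H_0)$, so $\mathbf T$ is monomial.

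For (ii), Theorem 2 gives a curve $\mathbf H_0(t)$ through $\mathbf H_0$. For small $t$, scale the rows of $\mathbf H_0(t)\mathbf H_0^{-1}\mathbf H$ to obtain a unit diagonal. ■

**Remark 2 (Role of the hypotheses):** Theorem 1 fails for $M=1$, even with in-degrees at most two. Let nodes 1 and 2 each be a parent of every other node. In the inner product defined by $\mathbf R_1$, slightly rotate the plane of the first two coordinate vectors, and fix its orthogonal complement. Applying this isometry to the rows of $\mathbf H$ preserves $\mathbf H\mathbf R_1\mathbf H^\top$ and alters only the first two columns. After row scaling, this gives a continuum of solutions that are no more costly.

Nor can the corrupted positions be arbitrary. If $\mathcal G$ is complete and $\{1,2\}$ is the only corrupted pair in every window, then rows 1 and 2 can be mixed at no cost.

### B. Random patterns and the tangent space

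The proof of Theorem 1 proceeds as follows. A rival model that is at least as sparse must have the same tangent space as the true one. Comparing tangent spaces in this way is a standard device for tensor decompositions [13] and in rigidity theory [14]. Here, the input variances of the rival supply rank-one tangent directions. The main work is to show that these directions are sparse, after which a parameter count forces the rival to be a reordering.

Three facts about semialgebraic sets are used [15].

- They are closed under projection, and have measure zero exactly when their interior is empty.
- A semialgebraic family of nonempty sets over an open set has a semialgebraic selection, which is $C^1$ on a dense open subset.
- The union of a $d$-dimensional semialgebraic family of sets of dimension at most $d'$ has dimension at most $d+d'$.

Assume (4), and let $N$ be large. Choose $\eta\in(0,1)$ with $Mq(1-\eta)^2>2\delta$, and set
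$$\rho:=\lceil 2/(\eta pq)\rceil,\qquad n_0:=5M\rho+1,\qquad \ell:=\lceil\log^2N\rceil,\qquad z:=M(n_0+1)\ell. \tag{5}$$
Constants in the asymptotic notation depend only on $M,p,\delta$, and $\eta$.

Appendix A constructs, from $\mathcal G$ alone, a set $\mathcal Z_0$ of $(\eta+o(1))N$ nodes, as well as $O(\ell^2)$ node sets called *cells*, each with size of order $N/\ell$. Call a node set $\mathcal Z$ *admissible* if $|\mathcal Z\setminus\mathcal Z_0|\le\sqrt N$.

**Definition 2.** A *template* is a set of at most $n_0$ nodes, each assigned a window and a status, clean or corrupted. A node $j$ outside the template *matches* it if, for every node $k$ of the template, the pair $\{j,k\}$ has the assigned status in the assigned window.

**Lemma 1:** *The following hold w.h.p.*

**(p1)** *Let $\mathcal J$ be a cell, the set $\mathcal Z_0$, or the set of all nodes. Every template with $u$ corrupted and $v$ clean statuses is matched by $(p^uq^v+o(1))|\mathcal J|$ nodes of $\mathcal J$.*

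**(p2)** *For any $\ell$ templates on disjoint node sets, fewer than $\ell$ of the remaining nodes match none of them.*

The proof is in Appendix A. From now on, $\{\Gamma_m\}$ is fixed and satisfies (p1) and (p2).

Let $\phi$ be the map $\theta\mapsto(\mathbf R_m)_m$. Perturbing $\mathbf A$ by $\mathbf C$ and $\mathbf S_m$ by $\boldsymbol\Delta_m$ changes $\mathbf R_m$, to first order, by $\mathbf H^{-1}(\boldsymbol\Delta_m+(\mathbf C\mathbf H^{-1})\star\mathbf S_m)\mathbf H^{-\top}$. After congruence by $\mathbf H$, the image of the differential $d\phi$ is therefore
$$\mathbb T(\theta):=\big\{(\boldsymbol\Delta_m+(\mathbf C\mathbf H^{-1})\star\mathbf S_m)_{m=1}^M:\ \mathbf C\in\mathbb R^{\mathcal E},\ \boldsymbol\Delta_m\in\mathbb S_m\big\}. \tag{6}$$

**Lemma 2:** *For generic $\theta$ and every admissible $\mathcal Z$, the equations*
$$[(\mathbf C\mathbf H^{-1})\star\mathbf S_m]_{ij}=0,\qquad \{i,j\}\text{ clean in window }m \tag{7}$$
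*force $\mathbf C\in\mathbb R^{\mathcal E}$ to vanish, even after deleting those with $m=1$ and $\{i,j\}\cap\mathcal Z\neq\emptyset$.*

The proof is in Appendix B. By (6), Lemma 2 implies that $d\phi$ is injective, and also that
$$(\mathbf W,\mathbf 0,\ldots,\mathbf 0)\in\mathbb T(\theta)\ \text{ and }\ \mathbf W\text{ is covered by an admissible set}\quad\Longrightarrow\quad\mathbf W\in\mathbb S_1. \tag{8}$$

### C. Rank-one tangent directions are sparse

**Lemma 3:** *Every $\mathbf W\in\mathbb S_m$ of rank at most $n_0$ is covered by at most $(n_0+1)\ell$ nodes.*

*Proof:* Successively choose disjoint sets $\mathcal B_1,\ldots,\mathcal B_\ell$, each indexing a basis for the span of the rows not chosen before it. A row that is never chosen lies in the span of the rows in $\mathcal B_t$, for every $t$.

By (p2), with fewer than $\ell$ exceptions, each unchosen node $j$ forms clean pairs with all of some $\mathcal B_t$. Column $j$ then vanishes on $\mathcal B_t$, and hence on all unchosen rows. The chosen nodes and the exceptions therefore cover $\mathbf W$. ■

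**Lemma 4:** *The following holds for generic $\theta$. Let $|\mathcal Z|\le z$, and let $\mathbb V\subset\mathbb R^N$ be a subspace of dimension $d\le5\rho$ that contains some $\mathbf v\ne\mathbf 0$ with $\|\mathbf H^\top\mathbf v\|_0\le\delta N+1$. Then*
$$\dim\sum_{m=1}^M\mathbf P_{\mathcal Z}\mathbf S_m\mathbb V>d.$$

The proof is in Appendix C.

**Lemma 5:** *Let $\mathcal O\subset\Theta$ be an open set on which the conclusions of Lemmas 2 and 4 hold. Let $\mathbf f:\mathcal O\to\mathbb R^N$ be $C^1$, with $(\mathbf f\mathbf f^\top,\mathbf 0,\ldots,\mathbf 0)\in\mathbb T(\theta)$ throughout $\mathcal O$. Then $\|\mathbf f(\theta)\|_0\le z$ on $\mathcal O$.*

*Proof:* Let $\chi_m$ equal one for $m=1$ and zero otherwise. By (6), there is a $\mathbf C(\theta)\in\mathbb R^{\mathcal E}$ such that $\mathbf X:=\mathbf C\mathbf H^{-1}$ satisfies
$$\mathbf X\star\mathbf S_m-\chi_m\mathbf f\mathbf f^\top\in\mathbb S_m,\qquad m=1,\ldots,M. \tag{9}$$
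This linear system for $\mathbf C$ has full column rank by Lemma 2, so $\mathbf C(\theta)$ is unique and $C^1$. Fix $\theta\in\mathcal O$.

*Step 1: $\mathbf X$ is diagonal plus low rank.* Suppose that $\mathbf X[\mathcal I,\mathcal K]$ is nonsingular for disjoint sets $\mathcal I,\mathcal K$ of size $\rho$. Put $\mathcal J:=\mathcal Z_0\setminus(\mathcal I\cup\mathcal K)$. Let $\mathbb D$ consist of the matrices in $\mathbb S_1$ supported on $(\mathcal K\times\mathcal J)\cup(\mathcal J\times\mathcal K)$. Let $\Psi$ be the linear map that sends $\boldsymbol\Delta\in\mathbb D$ to the entries of $\mathbf X\star\boldsymbol\Delta$ on the clean pairs of window 1.

Move $\mathbf S_1$ in a direction $\boldsymbol\Delta\in\mathbb D$, with the other parameters fixed. The directions along which $\mathbf f$ has zero derivative form a subspace of codimension at most $N$. For such a direction, differentiating (9) gives
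$$(\dot{\mathbf C}\mathbf H^{-1})\star\mathbf S_m+\chi_m\,\mathbf X\star\boldsymbol\Delta\in\mathbb S_m.$$
Thus $(\mathbf X\star\boldsymbol\Delta,\mathbf 0,\ldots,\mathbf 0)\in\mathbb T(\theta)$. The admissible set $\mathcal K\cup\mathcal J$ covers $\mathbf X\star\boldsymbol\Delta$, so (8) yields $\Psi(\boldsymbol\Delta)=0$. Hence $\operatorname{rank}\Psi\le N$.

On the other hand, for $i\in\mathcal I$ and $j\in\mathcal J$,
$$[\mathbf X\star\boldsymbol\Delta]_{ij}=\sum_{k\in\mathcal K}[\mathbf X]_{ik}[\boldsymbol\Delta]_{kj}.$$
Let $\mathcal I_j\subset\mathcal I$ collect the nodes that form clean pairs with $j$ in window 1, and $\mathcal K_j\subset\mathcal K$ those that form corrupted pairs. Different $j$ involve different entries of $\boldsymbol\Delta$, so
$$\operatorname{rank}\Psi\ge\sum_{j\in\mathcal J}\operatorname{rank}\mathbf X[\mathcal I_j,\mathcal K_j].$$
By (p1), the average summand is within $o(1)$ of the expected rank obtained by keeping each row of $\mathbf X[\mathcal I,\mathcal K]$ with probability $q$ and each column with probability $p$, independently. This expectation is at least $pq\rho$. Indeed, the kept rows are independent, and each member of a column basis for them survives with probability $p$. Therefore $\operatorname{rank}\Psi\ge(2-o(1))N$ by (5), a contradiction.

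Now take a largest nonsingular $\mathbf X[\mathcal I,\mathcal K]$ with $\mathcal I\cap\mathcal K=\emptyset$, possibly empty. Its size is below $\rho$. By maximality,
$$\mathbf X-\mathbf X[:,\mathcal K]\,\mathbf X[\mathcal I,\mathcal K]^{-1}\mathbf X[\mathcal I,:]$$
vanishes at $(i,j)$ for all distinct $i,j\notin\mathcal I\cup\mathcal K$. It is thus a diagonal matrix plus a matrix covered by $\mathcal I\cup\mathcal K$, and the latter has rank at most $4\rho$. Hence $\mathbf X=\mathbf D+\tilde{\mathbf X}$, with $\mathbf D$ diagonal and $\operatorname{rank}\tilde{\mathbf X}\le5\rho$.

*Step 2: Removing the corruptions.* Since $\mathbf D\star\mathbf S_m\in\mathbb S_m$, (9) shows that $\tilde{\mathbf X}\star\mathbf S_m-\chi_m\mathbf f\mathbf f^\top$ belongs to $\mathbb S_m$. Its rank is at most $10\rho+1\le n_0$. By Lemma 3, one set $\mathcal Z$ with $|\mathcal Z|\le z$ covers all $M$ of these matrices.

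Write $\mathbf P:=\mathbf P_{\mathcal Z}$ and $\mathbf P\tilde{\mathbf X}=\mathbf U\mathbf V^\top$, where $\mathbf U$ and $\mathbf V$ have full column rank $d\le5\rho$. Then
$$\mathbf U(\mathbf P\mathbf S_m\mathbf V)^\top+(\mathbf P\mathbf S_m\mathbf V)\mathbf U^\top=\chi_m(\mathbf P\mathbf f)(\mathbf P\mathbf f)^\top. \tag{10}$$

*Step 3: The rank $d$ is zero.* Let $\mathbf U^\top\mathbf w=\mathbf 0$. Evaluating the quadratic form (10) at $\mathbf w$ for $m=1$ gives $\mathbf w^\top\mathbf P\mathbf f=0$. Multiplying (10) by $\mathbf w$ then gives $(\mathbf P\mathbf S_m\mathbf V)^\top\mathbf w=\mathbf 0$ for every $m$. So the columns of all the matrices $\mathbf P\mathbf S_m\mathbf V$ lie in the $d$-dimensional range of $\mathbf U$.

If $d\ge1$, some row $\mathbf v^\top$ of $\tilde{\mathbf X}$ with index $i\notin\mathcal Z$ is nonzero, and $\mathbf v$ lies in the range of $\mathbf V$. Moreover, $\mathbf v^\top\mathbf H$ is row $i$ of $\mathbf C-\mathbf D\mathbf H$, which is supported on $i$ and its parents. This contradicts Lemma 4. Hence $d=0$, and (10) gives $\mathbf P\mathbf f=\mathbf 0$. ■

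### D. Proof of Theorem 1

Consider the parameters $\theta$ for which some feasible $\hat{\mathbf H}$ is not a reordering and has $\kappa(\hat{\mathbf H})\le\kappa(\mathbf H)$. They form a semialgebraic set. Suppose that it has positive measure.

There is then a nonempty open set $\mathcal O$ with a $C^1$ choice of $\hat{\mathbf H}(\theta)$. Shrink $\mathcal O$ so that the conclusions of Lemmas 2 and 4 hold on it, all free entries of $\theta$ are nonzero, and the matrices
$$\hat{\mathbf H},\qquad\hat{\mathbf S}_m:=\hat{\mathbf H}\mathbf R_m\hat{\mathbf H}^\top,\qquad\mathbf F:=\mathbf H\hat{\mathbf H}^{-1}$$
have constant supports. The supports of $\hat{\mathbf H}$ and $\hat{\mathbf S}_m$ define a rival model. Denote its corrupted sets by $\hat\Gamma_m$, its matrix spaces by $\hat{\mathbb S}_m$, and its parametrization by $\hat\phi$.

On $\mathcal O$, the map $\phi$ factors through $\hat\phi$, so the image of $d\phi$ lies in that of $d\hat\phi$. The former has dimension $MN+\kappa(\mathbf H)$ by injectivity. The latter has dimension at most $MN+\kappa(\hat{\mathbf H})$. The two images therefore coincide, and in particular
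$$(\mathbf F\hat{\boldsymbol\Delta}\mathbf F^\top,\mathbf 0,\ldots,\mathbf 0)\in\mathbb T(\theta)\qquad\forall\hat{\boldsymbol\Delta}\in\hat{\mathbb S}_1. \tag{11}$$
Permute and scale the columns $\mathbf f_i$ of $\mathbf F$ to obtain a unit diagonal, and transform $\hat{\mathbf S}_1$ and $\hat\Gamma_1$ accordingly. This preserves (11) and the identity $\mathbf S_1=\mathbf F\hat{\mathbf S}_1\mathbf F^\top$.

The space $\hat{\mathbb S}_1$ contains all diagonal matrices, so Lemma 5 gives $\|\mathbf f_i\|_0\le z$ for every $i$. Since $2z\le\sqrt N$, (8) and (11) imply
$$\mathbf f_i\mathbf f_i^\top\in\mathbb S_1\quad\forall i,\qquad\quad\mathbf f_i\mathbf f_j^\top+\mathbf f_j\mathbf f_i^\top\in\mathbb S_1\quad\forall\{i,j\}\in\hat\Gamma_1. \tag{12}$$

Suppose that $[\mathbf F]_{ki}\ne0$ and that $\{k,j\}$ is clean in window 1. The first relation in (12) gives $[\mathbf F]_{ji}=0$. The $(k,j)$th entry of $\mathbf f_i\mathbf f_j^\top+\mathbf f_j\mathbf f_i^\top$ is then $[\mathbf F]_{ki}\neq0$, so $\{i,j\}\notin\hat\Gamma_1$.

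Taking $k=i$ shows that $\hat\Gamma_1\subset\Gamma_1$. If column $i$ has a nonzero entry in a row $k\ne i$, then (p1) provides $(pq+o(1))N$ nodes $j$ with $\{i,j\}$ corrupted and $\{k,j\}$ clean. All these pairs $\{i,j\}$ lie in $\Gamma_1\setminus\hat\Gamma_1$. If $n$ columns have nonzero off-diagonal entries, it follows that
$$|\Gamma_1|-|\hat\Gamma_1|\ge n\,pqN/4. \tag{13}$$

As $\theta$ ranges over $\mathcal O$, however, $\mathbf S_1=\mathbf F\hat{\mathbf S}_1\mathbf F^\top$ fills an open subset of $\mathbb S_1$. The product has at most $N+|\hat\Gamma_1|+nz$ free parameters, so $|\Gamma_1|-|\hat\Gamma_1|\le nz$. Since $z=O(\log^2N)$, this and (13) force $n=0$. Thus $\hat{\mathbf H}$ is a reordering, which is a contradiction. ■

**Remark 3 (Comparison with [1], [5]–[7]):** Without corruption, Kruskal's condition as used in [1] calls for two windows. Corollary 1 shows that slightly more than two clean windows per pair *on average* suffice, even if their positions are unknown and many pairs are never clean. Unlike in [5] and [6], the corrupted values need not be related across windows.

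Corollary 1 concerns congruences only, so it also applies to precision matrices. For linear mixtures of Gaussian sources with a random Markov network of fixed density $p<1/3$, three generic distributions thus suffice w.h.p. The condition in [7], which also covers nonlinear mixing, calls for order $N^2$ distributions in this case.

## V. Conclusions

This paper determined how many randomly placed, generic input correlations the sparsest-fit form of JD tolerates in large networks. For $M\ge2$ windows and in-degrees at most $\delta N$, identification up to reordering holds when $M(1-p)>2\delta$, and the constant is optimal. The analysis is asymptotic and assumes exact correlation matrices.

Several questions remain open: a) whether the $\ell_1$ criterion of [1], or any polynomial-time method, reaches the threshold; b) the threshold for networks with very unequal in-degrees; c) the boundary case $M(1-p)=2\delta$; and d) stability under sampling errors.

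## Appendix

### A. Construction of the cells and proof of Lemma 1

Give each node the following independent random labels:

- a uniform *bin* in $\{1,\ldots,\ell\}$, a uniform *sign* $\pm$, and a uniform *half* in $\{1,2\}$;
- a *mark*, present with probability $\eta$;
- for each bin $\beta$, a *flag* $\beta$, present with probability $\eta$.

Let $\mathcal Z_0$ be the set of marked nodes. Let $\mathcal N_\alpha$ be bin $\alpha$, and for $\beta\ne\alpha$ let $\mathcal N_{\alpha\beta}$ be its subset carrying flag $\beta$. A *cell* is one of $\mathcal N_\alpha$, $\mathcal N_{\alpha\beta}$, or $\mathcal N_\alpha\setminus\mathcal N_{\alpha\beta}$, restricted to one sign, and possibly restricted further to the unmarked nodes of one half.

By Hoeffding's inequality, a sum of at most $N$ independent indicators deviates from its mean by more than $N^{2/3}=o(N/\ell)$ with probability at most $2e^{-2N^{1/3}}$. Also, $(1-\eta(1-\eta))^{\ell-1}=o(N^{-2})$. A union bound thus yields a labeling with the following properties.

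**c1.** The set $\mathcal Z_0$ and every cell have $1+o(1)$ times their expected size.

**c2.** For every node and every cell, at most a fraction $\delta+o(1)$ of the cell consists of parents of that node.

**c3.** For distinct $i,k\in\mathcal N_\alpha$, some $\beta\neq\alpha$ has $k\in\mathcal N_{\alpha\beta}$ and $i\notin\mathcal N_{\alpha\beta}$.

Fix this labeling before drawing $\{\Gamma_m\}$. Different nodes match a given template independently, each with probability $p^uq^v$. There are $N^{O(1)}$ templates, so the same inequality gives (p1).

For (p2), there are $e^{O(\ell\log N)}$ choices of $\ell$ disjoint templates and $\ell$ further nodes. All pairs involved are distinct. The probability that no match occurs is therefore at most $(1-\min(p,q)^{n_0})^{\ell^2}$. The union bound tends to zero, since $\ell/\log N\to\infty$. ■

### B. Proof of Lemma 2

There are finitely many admissible sets, so fix one. Enlarging it only deletes equations, so assume $\mathcal Z\supset\mathcal Z_0$. The minors of the system are rational in $\theta$. It thus suffices to find one point with full column rank, at which the $\mathbf S_m\in\mathbb S_m$ need not be positive definite. Take $\mathbf A=\mathbf 0$.

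*1) Reduction to blocks:* Let $\mathbf S_m=\mathbf S_m^0+\epsilon\mathbf S_m^1$, with both terms supported on corrupted pairs of opposite signs. Restrict $\mathbf S_m^0$ to pairs within a bin, and $\mathbf S^1_m$ to the sets $\mathcal N_{\alpha\beta}\times\mathcal N_{\beta\alpha}$. Write $\mathbf C=\epsilon^{-1}\mathbf C^0+\mathbf C^1$, where $\mathbf C^0$ holds the entries within bins and $\mathbf C^1$ those across bins.

Keep only the equations whose two nodes lie in different bins. The block diagonal term $\mathbf C^0\star\mathbf S^0_m$ does not enter them. As $\epsilon\to0$, they tend to
$$[\mathbf C^1\star\mathbf S_m^0+\mathbf C^0\star\mathbf S_m^1]_{ij}=0. \tag{14}$$
Full column rank is an open condition, so it suffices to establish it for (14).

Let $c_{ik}$ denote the entries of $\mathbf C^0+\mathbf C^1$, and $s^m_{kj}$ those of $\mathbf S^0_m+\mathbf S^1_m$. Fix bins $\alpha\ne\beta$ and signs $\sigma,\tau$. With superscripts indicating restriction to a sign, put
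$$\mathcal I:=(\mathcal N_\alpha\setminus\mathcal N_{\alpha\beta})^\sigma,\qquad\mathcal L:=\mathcal N_\alpha^{-\sigma}.$$
A *block* is the system
$$\sum_{k\in\mathcal K}c_{ik}s^m_{kj}+\sum_{u\in\mathcal L}c_{ju}s^m_{ui}=0,\qquad i\in\mathcal I,\ j\in\mathcal J \tag{15}$$
over the undeleted clean pairs of all windows, for one of two choices:

(I) $\mathcal J=(\mathcal N_\beta\setminus\mathcal N_{\beta\alpha})^\tau$ and $\mathcal K=\mathcal N_\beta^{-\tau}$;

(II) $\mathcal J=\mathcal N_{\beta\alpha}^\tau$ and $\mathcal K=\mathcal N_{\alpha\beta}^{-\tau}$.

Suppose that every block has full column rank for generic coefficients. Then all blocks do so simultaneously. In case (I), (14) is exactly (15). These blocks give $c_{ik}=0$ for all $i\in\mathcal N_\alpha\setminus\mathcal N_{\alpha\beta}$ and $k\in\mathcal N_\beta$.

With these entries zero, (14) also reduces to (15) in case (II). Those blocks force the rest of $\mathbf C^1$ to vanish. They also give $c_{ik}=0$ for $i\in\mathcal N_\alpha\setminus\mathcal N_{\alpha\beta}$ and $k\in\mathcal N_{\alpha\beta}$, so $\mathbf C^0=\mathbf 0$ by c3. It remains to treat a single block.

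*2) Assigning each equation to one node:* In both cases, $\mathcal I$ and $\mathcal J$ are disjoint from each other and from $\mathcal K\cup\mathcal L$. The coefficients $s^m_{kj}$ and $s^m_{ui}$ on corrupted pairs are thus distinct indeterminates. By c1, the ratios $|\mathcal K|/|\mathcal J|$ and $|\mathcal L|/|\mathcal I|$ are at most $(1+o(1))/(1-\eta)$.

Let $\mathcal I_1,\mathcal I_2$ and $\mathcal J_1,\mathcal J_2$ be the halves of $\mathcal I\setminus\mathcal Z$ and $\mathcal J\setminus\mathcal Z$. In each window, give the nodes of $\mathcal I\cup\mathcal J$ heights $g_m(\cdot)$, with those in $\mathcal Z$ strictly below all others.

If $M$ is even, place $\mathcal I_1\cup\mathcal I_2$ below $\mathcal J_1\cup\mathcal J_2$ in half of the windows, and above it in the rest. If $M$ is odd, do this for $M-3$ windows, and order the other three as
$$\mathcal I_1<\mathcal J_1\cup\mathcal J_2<\mathcal I_2,\qquad\mathcal I_2<\mathcal J_1<\mathcal I_1<\mathcal J_2,\qquad\mathcal J_2<\mathcal I_2<\mathcal J_1<\mathcal I_1.$$
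Over these three windows, the numbers of opposite halves above $\mathcal I_1,\mathcal I_2,\mathcal J_1,\mathcal J_2$ are $2+1+0$, $0+2+1$, $1+1+1$, and $1+0+2$.

Hence every node outside $\mathcal Z$ has $M$ combinations of a window and an opposite half lying above it. A node in $\mathcal Z$ has $2(M-1)\ge M$ such combinations outside window 1, of which $M$ are selected. None of the corresponding clean equations has been deleted. Discard all other equations.

Multiply $s^m_{kj}$ by $t^{g_m(j)}$ and $s^m_{ui}$ by $t^{g_m(i)}$. Divide (15) by the larger of these two powers, and let $t\to\infty$. Each equation retains only the unknowns of its lower node. It therefore suffices to show that the system of each node has generic full column rank.

*3) The system of one node:* Take $i\in\mathcal I$; nodes of $\mathcal J$ are treated in the same way. By c2, node $i$ has at most $(\delta+o(1))|\mathcal J|/(1-\eta)$ unknowns. By c1 and (p1), and since $\sqrt N=o(N/\ell)$, it has $(1+o(1))Mq(1-\eta)|\mathcal J|/2$ equations. By the choice of $\eta$, the surplus of equations is at least of order $N/\ell$.

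Join the unknown $c_{ik}$ to equation $(j,m)$ when $\{k,j\}\in\Gamma_m$. By (p1), the number of neighbors of each unknown is of order $N/\ell$. Hall's condition thus holds for sets of fewer than $\ell$ unknowns. By (p2), applied to singleton templates in each window, any $\ell$ unknowns are jointly adjacent to all but at most $M\ell$ equations. The surplus then gives Hall's condition for all larger sets.

So some matching saturates the unknowns. The nonzero coefficients are distinct indeterminates, and the corresponding minor is therefore a nonzero polynomial. ■

### C. Proof of Lemma 4

The parameters violating the lemma form a semialgebraic set. By Fubini's theorem, it suffices to fix $\mathbf A$, $\mathcal Z$, and $d$, and to show that the violating $\{\mathbf S_m\}$ have measure zero. Define
$$\mathbb K:=\Big\{(\mathbf v_1,\ldots,\mathbf v_M):\ \mathbf P_{\mathcal Z}\sum_m\mathbf S_m\mathbf v_m=\mathbf 0\Big\}.$$
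Call a subspace of $(\mathbb R^N)^M$ *spread* if no nonzero element has all its components supported on one set of $n_0\ell$ nodes.

Generically, $\mathbb K$ is spread. To see this, fix such a node set, take the corresponding $O(\ell)$ columns of the matrices $\mathbf S_m$, and keep the rows outside both this set and $\mathcal Z$. The nonzero entries are distinct indeterminates, and each column has $(p+o(1))N$ of them by (p1). A greedy matching of columns to rows shows that the columns are generically independent.

Suppose that $\mathbb K$ is spread and that $\mathbb V$ violates the lemma. Then $\mathbb K\cap\mathbb V^M$ has dimension at least $n:=(M-1)d\le n_0$. It therefore contains a spread subspace $\mathbb L$ of dimension $n$. The space $\mathbb V$ is spanned by $d-1$ arbitrary vectors and one vector from a finite union of subspaces of dimension at most $\delta N+1$. Hence the possible $\mathbb L$ form a semialgebraic family of dimension at most
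$$(d-1+\delta)N+O(1). \tag{16}$$

Now fix a spread $\mathbb L$, and count the linear conditions that $\mathbb L\subset\mathbb K$ imposes on $\{\mathbf S_m\}$. Let $\xi_{k,m}$ be the functional on $\mathbb L$ that returns entry $k$ of $\mathbf v_m$. One can choose $\ell$ bases of the dual of $\mathbb L$ from these functionals without using any node twice. Indeed, an incomplete basis annihilates a nonzero element of $\mathbb L$, and this element has a nonzero entry at an unused node.

Regard each basis as a template with all statuses corrupted. By (p2), there are $N-O(\ell)$ unused nodes $j\notin\mathcal Z$ that match one of these templates. For each such $j$, the inclusion $\mathbb L\subset\mathbb K$ requires
$$\sum_{m,k}[\mathbf S_m]_{jk}\,\xi_{k,m}=0.$$
These $n$ conditions have rank $n$ in the free entries $[\mathbf S_m]_{jk}$ that belong to the matched basis. Those entries occur in the conditions of no other such $j$, because each $k$ is a used node. The solutions therefore have codimension at least
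$$(M-1)dN-O(\ell). \tag{17}$$

The difference between (17) and (16) is $((M-2)d+1-\delta)N-O(\ell)$. It is positive for large $N$, since either $M\ge3$, or $M=2$ and $\delta<q<1$ by (4). The union of the solution spaces over all possible $\mathbb L$ thus has measure zero. ■
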